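# Instance-Optimal Exploration without Knowing the Model in Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long a bandit policy must explore before it recommends the best arm and never again recommends another. We determine the optimal expectation of this *settling time*, up to universal constants, on every instance of every canonical single-parameter exponential family.

One policy attains it on all of them. The policy is told only the number of arms, and it uses rewards only by comparing sums of equally many observations. It is nevertheless within a constant factor of an oracle that knows the family and knows the means up to their order.

For Gaussian rewards, the complexity is given by the gap entropy, without the iterated logarithm that prevents instance optimality in the fixed-confidence setting. In other families it can be smaller than the gap-entropy formula by an unbounded factor. We also characterize the attainable tails: under a mild regularity condition on $\phi$, the normalized settling time can have tail $e^{-\phi(x)}$ on all instances if and only if $\int_1^\infty\phi(x)x^{-2}\,dx<\infty$.

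## 1 Introduction

In best arm identification (BAI), an agent samples $K$ unknown distributions to find the one with the largest mean. An efficient allocation of samples depends on which arm is best. Every policy therefore passes through a period in which it follows the wrong leader, and the purpose of exploration is to end this period quickly.

Asymptotically optimal fixed-confidence policies usually end it by forced exploration (Garivier and Kaufmann, 2016; Ménard, 2019). Lee, Honda and Sugiyama (2024) asked for a mechanism that finds the right amount of exploration by itself in any single-parameter exponential family (SPEF). They proposed Best Challenger with Thompson Exploration (BC-TE). Their analysis rests on the time after which all empirical means stay accurate, so that the leader stays correct. This is not a stopping time, and the bound stated for its expectation is quadratic both in $K$ and in an inverse divergence. This raises two questions. How soon can the leader become permanently correct, and what must a policy know to achieve this?

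Existing answers lose logarithmic factors or assume a known noise scale. Katz-Samuels and Jamieson (2020) introduced the closely related *unverifiable* sample complexity and bounded it for sub-Gaussian arms, with logarithmic gaps. Sequential halving (Karnin et al., 2013) and its anytime version (Zhao et al., 2023) need no noise scale, but their guarantees contain a factor $\log K$. Carpentier and Locatelli (2016) showed that such a factor cannot be removed from the error exponent.

The sharpest results concern the fixed-confidence setting with unit-variance Gaussian arms. Chen and Li (2016) conjectured that its complexity is governed by the entropy of the gaps. Following Chen et al. (2017), this was proved by Aronow et al. (2026); see also Yao et al. (2026). In that setting, no single policy is within a constant of the instance-wise optimum. Certifying an answer costs an additional $\Delta^{-2}\log\log(1/\Delta)$ along some sequence of gaps $\Delta\to0$ (Farrell, 1964).

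**Contribution.** We show that instance optimality is attainable for the settling time, with no additional term and no knowledge of the model.

- We define an explicit complexity $\Gamma(\boldsymbol\mu)$ for every SPEF. It bounds the settling time from below even for a policy designed for the given means up to permutation.
- We give one anytime policy, Challenger Screening (CS), whose expected settling time is $O(\Gamma(\boldsymbol\mu))$. The constant does not depend on the family, the means or $K$.
- We characterize the attainable tails of the settling time by an integral test.

We also give an instance on which BC-TE has infinite expected settling time. Our results are theoretical: the constants in the upper bounds are extremely large, and we have not optimized them.

**Organization.** Section 2 defines the benchmark and the complexity. Section 3 constructs the policy. Section 4 states the results and compares them with earlier work. All proofs are in the appendices.

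## 2 Preliminaries

### 2.1 Notation and SPEF bandits

There are $K\ge2$ arms. Rewards of arm $i$ are i.i.d. with law $\nu_i$ and density

$$p_i(x)=\exp(\theta_ix-A(\theta_i))$$

with respect to a measure $\xi$ on $\mathbb R$. The parameters lie in an open interval on which $A$ is finite and strictly convex. The means are $\mu_i=A'(\theta_i)$, and $d(\cdot,\cdot)$ is the KL divergence as a function of the means.

An instance $\boldsymbol\mu$ has a unique best arm. In the analysis we number the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and we put $\Delta_i=\mu_1-\mu_i$. Policies do not see this numbering.

### 2.2 Settling time and the oracle benchmark

In round $t$, a possibly randomized policy plays an arm, observes its reward and recommends an arm $m(t)$. Its settling time is

$$T_S=\inf\{t\ge1:\ m(s)\text{ is the best arm for all }s\ge t\}.$$

Write $\bar{\mathbb P}$ and $\bar{\mathbb E}$ when the arms of $\boldsymbol\mu$ are presented in uniformly random order. Our benchmark is

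$$T^\circ(\boldsymbol\mu)=\inf_{\text{policies}}\bar{\mathbb E}[T_S].$$

The infimum is taken separately for each instance. A competing policy may thus know the family and all the means, and it need not work on any other instance.

### 2.3 The complexity of an instance

For arms $a,b$ and $s\in[0,1]$, let

$$D_{a,b}(s)=1-\int p_a^{1-s}p_b^{s}\,d\xi,\qquad \rho(a,b)=\sqrt{D_{a,b}(1/2)}.$$

Thus $\rho$ is the Hellinger distance. Put $D_i=D_{i,1}$ and $\rho_i=\rho(i,1)$. We group the suboptimal arms by scale:

$$\mathcal G_r=\{i\ne1:\ 2^r\le\rho_i^{-2}<2^{r+1}\},\qquad r=0,1,\dots.$$

Sums over $r$ always range over the nonempty groups. Define

$$\Gamma(\boldsymbol\mu)=\inf\Bigg\{\sum_r\sum_{i\in\mathcal G_r}\frac1{D_i(1/\ell_r)}\ :\ \ell_r\ge2,\ \ \sum_re^{-\ell_r}\le1\Bigg\}.\tag{1}$$

To interpret (1), consider a test that discards arm $i$ with constant probability and discards the best arm with probability $e^{-\ell}$. It needs about $1/D_i(1/\ell)$ observations (cf. Pensia et al., 2024). So $\Gamma$ is the cost of discarding all suboptimal arms when a constant risk is divided optimally among the scales.

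## 3 Challenger Screening

A *batch* of size $n$ from an arm consists of $n$ fresh plays. Batches of equal size are ordered by their sums, with ties broken by independent uniform variables. The policy uses nothing but this order. Comparisons of this kind are known to give family-free guarantees for regret (Chan, 2020; Baudry et al., 2020).

### 3.1 The use of a leader

Without the model, we cannot compute a rejection threshold. Instead, we draw $M$ batches from a leader and use the smallest as the threshold.

**Lemma 1.** *Let $Y$ be a batch from arm $a$ and let $Y_1,\dots,Y_M$ be batches from arm $b$, all independent and of size $n$.*

1. *If $\mu_a\ge\mu_b$, then $\mathbb P[Y<\min_kY_k]\le1/(M+1)$.*
2. *If $\mu_a\le\mu_b$ and $0<s\le1/2$, then $\mathbb P[Y>\min_kY_k]\le M^{2s}e^{-nD_{a,b}(s)}$. In particular, $\mathbb P[Y>Y_1]\le e^{-n\rho(a,b)^2}$.*

By part 1, the test is safe for the best arm whichever arm leads. By part 2, it has the efficiency required by (1) when the best arm leads. Algorithm 1 applies it with doubling batch sizes. As in Chen et al. (2017), a step may take more risk when it costs more.

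> **Algorithm 1: $\mathrm{Screen}(S,b,Q,L)$**, where $b\in S$.
>
> For $u=0,1,2,\dots$:
> 1. Set $w_u=2^u|S|$. If $w_0+\dots+w_u>Q$, return $S$.
> 2. Set $M_u=\big\lceil L\min\{Q/w_u,\sqrt{Q/2^u}\}\big\rceil$.
> 3. Draw $M_u$ batches from $b$ and one batch from every other arm of $S$, all of size $2^u$.
> 4. Remove every arm other than $b$ whose batch is below all the batches of $b$.

### 3.2 The use of random subsets

Screening is efficient once the leader is close to the best arm, but finding such a leader is nearly the original problem. We obtain it from a random subset of the arms, in the spirit of sampled pivots for selection (Floyd and Rivest, 1975).

Level $j$ of Algorithm 2 seeks an arm roughly as good as the arm of rank $2^j$. It examines about a $2^{-j}$ fraction of the arms, so the costs of the levels are summable. Screening removes challengers far below the previous leader. Median elimination (Even-Dar et al., 2006) then handles those at the leader's own scale. Only a few challengers can be much better than the leader, and we can afford to compare them precisely.

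> **Algorithm 2: $\mathrm{Find}(B)$**, where $B>0$ is a guess for $\Gamma$.
>
> Choose any arm $b$. For $j=\lceil\log_2K\rceil-1,\dots,0$, set $L=200(j+1)^2$ and $\beta=2^{-j}B$, and do the following.
> 1. Sample each arm independently with probability $\min\{1,L2^{-j}\}$. Let $S$ consist of $b$ and the sampled arms. If $|S|>L^4\beta$, skip this level.
> 2. Set $S'=\mathrm{Screen}(S,b,L^4\beta,L)$.
> 3. Start from $S'$. For $k=0,1,\dots$, while more than $L^3$ arms remain, draw from each a batch of size $\lceil(3/2)^kL^{13}\beta/|S'|\rceil$ and keep the upper half, rounded up.
> 4. Draw a batch of size $\lceil L^2\beta\rceil$ from each remaining arm. The arm with the largest batch becomes $b$.
>
> Return $b$.

### 3.3 The use of repeated guesses

Call $\phi:[1,\infty)\to[0,\infty)$ *regular* if it is nondecreasing and $\phi(2x)\le2\phi(x)$. Given such a function, put

$$k_j=4\lceil\phi(2^{j+1})\rceil+8j+12.$$

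Unless stated otherwise, we use $\phi(x)=x/(2+\log x)^2$.

> **Algorithm 3: Challenger Screening (CS).**
>
> Choose any arm $a$ and recommend it. For epochs $h=0,1,2,\dots$:
> 1. For $j=h,h-1,\dots,0$:
>    - Run $\mathrm{Find}(2^{h-j})$ independently $k_j$ times, and let $c$ be a most frequent output.
>    - Draw one batch of size $k_j2^{h-j}$ from $a$ and one from $c$. Replace $a$ by the winner.
> 2. Recommend this $a$ until the next epoch ends.

Trying geometrically spaced guesses is a standard device. Balagopalan et al. (2026), for example, use it to obtain fixed-budget guarantees. Here the guesses receive summable shares of each epoch, which avoids a logarithmic loss.

## 4 Main Theoretical Results

### 4.1 Main theorems

**Theorem 2 (Instance optimality).** *There are universal constants $c,C>0$ such that, for every SPEF, every $K\ge2$ and every instance presented in any order,*

$$c\,\Gamma(\boldsymbol\mu)\le T^\circ(\boldsymbol\mu)\qquad\text{and}\qquad\mathbb E^{\mathrm{CS}}[T_S]\le C\,\Gamma(\boldsymbol\mu).$$

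*In particular, $\mathbb E^{\mathrm{CS}}[T_S]\le(C/c)\,T^\circ(\boldsymbol\mu)$. For every $p\ge1$, we also have $\mathbb E^{\mathrm{CS}}[T_S^p]^{1/p}\le C_p\Gamma(\boldsymbol\mu)$, where $C_p$ depends only on $p$.*

This follows from three results. The first covers fixed budgets as well as stopping rules.

**Theorem 3.** *Suppose that a policy stops at time $\tau$ and outputs the best arm with $\bar{\mathbb P}$-probability at least $3/4$. Then $\bar{\mathbb E}[\tau]\ge\Gamma(\boldsymbol\mu)/160000$.*

**Theorem 4.** *$\mathrm{Find}(B)$ always makes at most $C_0B$ plays, where $C_0$ is universal. If $B\ge\Gamma(\boldsymbol\mu)$, it returns the best arm with probability at least $0.9$.*

**Theorem 5 (Attainable tails).** *Let $\phi$ be regular. If*

$$\int_1^\infty\frac{\phi(x)}{x^2}\,dx<\infty,\tag{2}$$

*then there is a constant $C_\phi$ such that CS, run with $\phi$, satisfies*

$$\mathbb P\big[T_S>C_\phi\,x\,\Gamma(\boldsymbol\mu)\big]\le e^{-\phi(x)}\qquad\text{for all }x\ge1\tag{3}$$

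*on every instance of every SPEF. If (2) fails, no choice of policies satisfies (3) with a constant independent of $K$, even on unit-variance Gaussian instances.*

Thus an exponent of order $x/\log^2x$ is attainable, and one of order $x/\log x$ is not.

### 4.2 Comparison with gap entropy

Let

$$H=\sum_{i\ne1}\rho_i^{-2},\qquad \eta_r=\frac1H\sum_{i\in\mathcal G_r}\rho_i^{-2},\qquad \mathrm{Ent}=\sum_r\eta_r\log\frac1{\eta_r}.$$

This is the gap entropy of Chen and Li (2016), with scales measured in Hellinger distance.

**Lemma 6.**

1. *In every SPEF, $H/2\le\Gamma\le H(1+\mathrm{Ent}/2)$.*
2. *For Gaussian arms with a common variance, $\Gamma\ge H(1+\mathrm{Ent})/12$.*
3. *For Bernoulli arms with $\mu_2,\dots,\mu_K$ fixed, $\limsup_{\mu_1\to1}\Gamma/H\le1$.*

#### 4.2.1 Gaussian bandits

For unit variance, means in $[0,1]$ and a constant risk below $0.1$, the single policy of Aronow et al. (2026) has sample complexity

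$$O\big(H(1+\mathrm{Ent})+\Delta_2^{-2}\log\log(e^e/\Delta_2)\big).$$

CS settles in expected time $O(H(1+\mathrm{Ent}))$ without being told the variance. Hence the iterated logarithm is only a cost of certifying the answer. The entropy is a cost of finding it: by Theorem 3, it remains even when the means are known up to order.

#### 4.2.2 Bernoulli bandits

For $g=1,\dots,n$, take $2^{n-g}$ arms of mean $1-2^{-g}$, and add a best arm with mean close to $1$. Each $g$ contributes $\Theta(2^n)$ to $H$, so $\mathrm{Ent}\ge\log n-O(1)$. Yet $\Gamma=\Theta(H)$ by Lemma 6.

Gap entropy therefore does not describe general SPEF bandits. In this example a single zero is strong evidence against an arm, and CS benefits from this without knowing that the rewards are Bernoulli.

### 4.3 Comparison with existing policies

#### 4.3.1 Fixed-budget policies

By (3), at every round $t\ge C_\phi\Gamma$, CS satisfies

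$$\mathbb P[m(t)\ne1]\le\exp\Big(-\frac{x}{(2+\log x)^2}\Big),\qquad x=\frac t{C_\phi\Gamma}.$$

The bound of Karnin et al. (2013) becomes nontrivial only at a budget of order $H_2\log K\log\log K$, where $H_2=\max_{i\ge2}i\Delta_i^{-2}$. For Bernoulli arms with means in $[1/4,3/4]$ and equal gaps, $\Gamma$ has order $H_2$. The obstruction of Carpentier and Locatelli (2016) appears in our results as condition (2). It limits the far tail of the settling time and affects none of its polynomial moments.

#### 4.3.2 Fixed-confidence policies

A policy is $\delta$-PAC if it stops and outputs the best arm with probability at least $1-\delta$ on every instance of the family. It is asymptotically optimal if its stopping time satisfies $\limsup_{\delta\to0}\mathbb E[\tau_\delta]/\log(1/\delta)\le T^*(\boldsymbol\mu)$, the characteristic time of Garivier and Kaufmann (2016). This property is compatible with good recommendations before stopping.

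**Corollary 7.** *Suppose that a SPEF admits $\delta$-PAC, asymptotically optimal policies with finite expected stopping times. Then it admits such policies that also recommend an arm in every round and make at most $C\Gamma(\boldsymbol\mu)$ wrong recommendations in expectation. The constant $C$ is universal and does not depend on $\delta$.*

#### 4.3.3 Thompson exploration

BC-TE does not have even a finite expected settling time in every SPEF.

**Proposition 8.** *Take exponential rewards with means $(2,1,1)$. Run the sampling rule of BC-TE and recommend the empirical leader. Then $\mathbb E[T_S]=\infty$.*

The convergence time $T_B$ in Theorem 2 of Lee et al. (2024) is at least $T_S$. That theorem therefore needs an additional assumption that excludes this instance.

## 5 Conclusion

We determined the instance-wise cost of settling on the best arm in all canonical single-parameter exponential families. Knowing the family and the means up to order saves at most a constant factor. The attainable tails are characterized by (2). It remains open whether a policy as simple as the best challenger rule can achieve the same guarantee with practical constants.

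## A Additional notation and basic inequalities

We generate an independent infinite reward sequence for each arm in advance. A play reveals the next entry. The *top arm* of a set is its member with the smallest index. We use three facts.

**(F1)** Each $D_i$ is continuous and concave on $[0,1]$ and vanishes at both endpoints. Hence, for $0<s\le s'\le1/2$,

$$D_i(s)\ge\frac s{s'}D_i(s'),\qquad 2s\rho_i^2\le D_i(s)\le2\rho_i^2.$$

Together with $D_i<1$, this gives $\Gamma\ge\max\{K-1,H/2\}$.

**(F2)** The distance $\rho$ satisfies the triangle inequality, and $0=\rho_1<\rho_2\le\dots\le\rho_K$. Indeed,

$$-\log(1-\rho_i^2)=\tfrac12A(\theta_i)+\tfrac12A(\theta_1)-A\big(\tfrac{\theta_i+\theta_1}2\big),$$

which is decreasing in $\theta_i<\theta_1$.

**(F3)** The total variation distance between $\nu_i^{\otimes n}$ and $\nu_1^{\otimes n}$ is at most $\sqrt{1-(1-\rho_i^2)^{2n}}\le\sqrt{2n}\,\rho_i$.

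## B Proof of Lemma 1: Comparison of batches

For part 1, the likelihood ratio is monotone, so $\nu_a$ stochastically dominates $\nu_b$. The probability is therefore at most its value when $\mu_a=\mu_b$. That value is $1/(M+1)$ by exchangeability.

For part 2, we use the device of Gallager (1965). Let $\Lambda$ be the product of $p_b/p_a$ over a batch. It is a nondecreasing function of the sum. Put $\gamma=s/(1-s)$, so that $\gamma\le2s\le1$. If $Y>\min_kY_k$, then

$$1\le\Big(\sum_k\big(\Lambda(Y)/\Lambda(Y_k)\big)^{1-s}\Big)^\gamma=\Lambda(Y)^s\Big(\sum_k\Lambda(Y_k)^{s-1}\Big)^\gamma.$$

Both $\mathbb E[\Lambda(Y)^s]$ and $\mathbb E[\Lambda(Y_k)^{s-1}]$ equal $(1-D_{a,b}(s))^n$. By independence and Jensen's inequality, the probability is at most

$$M^\gamma(1-D_{a,b}(s))^{n(1+\gamma)}\le M^{2s}e^{-nD_{a,b}(s)}.\qquad\square$$

## C Proof of Theorem 3: Lower bound

Step (1) is a symmetry argument in the manner of Simchowitz et al. (2017). In step (3), the change of two arms and the counting of windows follow the Gaussian proof of Aronow et al. (2026). We replace their KL estimates by bounds on likelihood ratios, and we assume no correctness outside the given instance.

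Let the policy first relabel the arms uniformly at random. The resulting policy is equivariant under permutations of the arms, and its performance on $\boldsymbol\mu$ is that of the original policy under $\bar{\mathbb P}$. We may assume $\mathbb E[\tau]<\infty$. Let $N_i$ be the total number of plays of arm $i$, and put $n_i=\lceil100\,\mathbb E[N_i]\rceil$. Then $\mathbb P[N_i>n_i]\le0.01$.

**(1) Every arm is played at its own scale.** Fix $i\ne1$ and let $k=\lceil\rho_i^{-2}/800\rceil-1$. Consider the event that $N_i\le k$ and the output is $1$. It depends on the rewards of arm $i$ only through the first $k$.

By (F3), replacing $\nu_i$ by $\nu_1$ changes its probability by at most $0.05$. After this replacement, arms $1$ and $i$ are interchangeable, so the output is $1$ with probability at most $1/2$. Hence $\mathbb P[N_i\le k]\le0.25+0.5+0.05$, that is,

$$\mathbb P[N_i\ge\rho_i^{-2}/800]\ge0.2.\tag{4}$$

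It follows that $n_i\ge\rho_i^{-2}/40$. It also follows that $\mathbb E[N_i]\ge0.2$, and so $n_i\le105\,\mathbb E[N_i]$.

**(2) Weakly tested arms.** For an integer $\ell\ge2$, define

$$\mathcal W(\ell)=\{i\ne1:\ n_iD_i(1/\ell)<1/200\}.$$

Step (1) shows that $\mathcal W(2)$ is empty.

Let $\Lambda_i$ be the product of $p_1/p_i$ over the first $n_i$ rewards of arm $i$, and put $s=1/\ell$. The function $f(x)=1-s+sx-x^s$ is nonnegative. For $x\le e^{-\ell}$, it is at least $1/2-1/e>1/8$. Moreover,

$$\mathbb E[f(\Lambda_i)]=1-(1-D_i(s))^{n_i}\le n_iD_i(s).$$

Markov's inequality gives

$$\mathbb P[\Lambda_i\le e^{-\ell}]\le0.04\qquad\text{for }i\in\mathcal W(\ell).\tag{5}$$

**(3) Few groups contain a weakly tested arm.** Suppose that $\mathcal W(\ell)$ is nonempty, and let $j$ be a member with the smallest mean. For $i\in\mathcal W(\ell)$, form a model $\boldsymbol\mu^{(i)}$ by giving arm $i$ the law $\nu_1$ and, if $i\ne j$, giving arm $j$ the law $\nu_i$.

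The model $\boldsymbol\mu^{(i)}$ is $\boldsymbol\mu^{(j)}$ with positions $i$ and $j$ exchanged. By equivariance, the law $\mathcal Q$ of $N_i$ under $\boldsymbol\mu^{(i)}$ does not depend on $i$. This law may put mass on $\infty$.

Consider the event

$$E_i=\big\{\rho_i^{-2}/800\le N_i\le n_i,\ \ N_j\le n_j,\ \ \Lambda_i>e^{-\ell},\ \ \Lambda_j>e^{-\ell}\big\}.$$

By (4) and (5), $\mathbb P[E_i]\ge0.2-0.02-0.08=0.1$. The event depends on the rewards of arms $i$ and $j$ only through the first $n_i$ and $n_j$, respectively.

On those rewards of arm $j$, the log-likelihood ratio of $\theta$ against $\theta_j$ is concave in $\theta$. It vanishes at $\theta_j$, and on $E_i$ it exceeds $-\ell$ at $\theta_1$. It is therefore at least $-\ell$ at $\theta_i\in[\theta_j,\theta_1]$. Changing the laws of these two finite blocks of rewards gives

$$\mathbb P_{\boldsymbol\mu^{(i)}}[E_i]\ge0.1\,e^{-2\ell}.$$

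If $i\in\mathcal G_r$, then (F1) gives $n_i<\ell\rho_i^{-2}/400<\ell2^r/200$. Thus, whenever $\mathcal G_r$ meets $\mathcal W(\ell)$, the window $[2^r/800,\ \ell2^r/200]$ has $\mathcal Q$-mass at least $0.1e^{-2\ell}$. A number lies in at most $3+\log_2\ell$ such windows. The number of groups meeting $\mathcal W(\ell)$ is therefore at most

$$10e^{2\ell}(3+\log_2\ell)\le e^{4\ell}.\tag{6}$$

**(4) Conclusion.** Let $\kappa_r$ be the smallest $\ell$ for which $\mathcal G_r$ meets $\mathcal W(\ell)$. It is at least $3$, and it is finite because $D_i(s)\to0$ as $s\to0$. Put $\ell_r=5\kappa_r$. By (6),

$$\sum_re^{-\ell_r}\le\sum_{\ell\ge3}e^{4\ell}e^{-5\ell}<1.$$

Every $i\in\mathcal G_r$ lies outside $\mathcal W(\kappa_r-1)$. Hence (F1) gives

$$D_i(1/\ell_r)\ge\frac{\kappa_r-1}{5\kappa_r}\cdot\frac1{200n_i}\ge\frac1{1500n_i}.$$

Therefore $\Gamma\le1500\sum_{i\ne1}n_i\le160000\,\mathbb E[\tau]$. $\square$

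## D Proof of Theorem 4: A single guess

### D.1 Bounds on the number of plays

Call iteration $u$ of Screen *executed* if it passes the test in its first line. Summing over executed iterations, we have on every sample path

$$\sum_u2^u\le\sum_uw_u\le Q,\qquad\sum_u\sqrt{2^u/Q}\le\frac1{1-2^{-1/2}}<3.5.\tag{7}$$

Screen therefore makes at most $Q+3.5LQ+Q\le4LQ$ plays, which is $4L^5\beta$ in Algorithm 2.

A level that is not skipped has $|S'|\le L^4\beta$. Halving stage $k$ involves at most $2^{1-k}|S'|$ arms, so step 3 makes at most $8L^{13}\beta+4L^4\beta$ plays. Step 4 makes at most $L^5\beta+L^4\beta$ plays. The level thus makes at most $9L^{13}\beta$ plays, and we may take

$$C_0=9\sum_{j\ge0}\big(200(j+1)^2\big)^{13}2^{-j}<\infty.$$

### D.2 Probability of success

Assume $B\ge\Gamma$ and let $J=\lceil\log_2K\rceil$. Define the nondecreasing target radii

$$\sigma_0=\rho_2/3,\qquad\sigma_j=\rho_{\min\{2^j,K\}}\quad(1\le j\le J).$$

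At level $j\le J-1$ we have $2^j\le K-1$. For $j\ge1$, (F2) gives $(2^j-1)\sigma_j^{-2}\le H$, and also $\sigma_0^{-2}\le9H$. By (F1),

$$\beta\ge1,\qquad2^{-j}K\le2\beta,\qquad\sigma_{j+1}^{-2}\le\sigma_j^{-2}\le18\beta.\tag{8}$$

The following lemmas concern level $j$. They are proved in Sections D.3 and D.4.

**Lemma 9.** *Condition on the history before the level, and suppose that $\rho_b\le2\sigma_{j+1}$. With probability at least $1-6/L$, the level is not skipped, $S'$ contains the top arm of $S$, and $|S'|\le L^{11}\beta\sigma_{j+1}^2$.*

**Lemma 10.** *Condition on the history through step 2. Suppose that*

- *$|S'|\le L^{11}\beta\sigma_{j+1}^2$;*
- *some $i\in S'$ has $\rho_i\le\sigma_j$;*
- *at most $2L^2+1$ arms $i\in S'$ have $\rho_i<\sigma_{j+1}$.*

*Then the new leader satisfies $\rho_b\le2\sigma_j$ with probability at least $1-2/L$.*

The initial leader has $\rho_b\le\sigma_J$. Suppose that level $j$ starts with $\rho_b\le2\sigma_{j+1}$.

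The sample misses all of the first $2^j$ arms with probability at most $e^{-L}\le1/L$. Each of these arms has $\rho_i\le\sigma_j$.

Fewer than $2^{j+1}$ arms have $\rho_i<\sigma_{j+1}$, so the expected number of them in the sample is at most $2L$. Their number exceeds $2L^2$ with probability at most $1/L$. Including $b$ adds at most one.

By the two lemmas, the level ends with $\rho_b\le2\sigma_j$ except with probability $10/L$. Summing over levels, the failure probability is at most

$$\sum_{j\ge0}\frac{10}{200(j+1)^2}<0.1.$$

If no level fails, the output has $\rho_b\le2\rho_2/3$, and so $b=1$. $\square$

### D.3 Proof of Lemma 9: Screening

Write $\sigma=\sigma_{j+1}$ and $Q=L^4\beta$.

**(1) The top arm is retained.** Its mean is at least $\mu_b$, because $b\in S$. By Lemma 1 and (7), it is removed with probability at most

$$\mathbb E\sum_{u\text{ executed}}\frac1{M_u}\le\frac1L\,\mathbb E\sum_{u\text{ executed}}\Big(\frac{w_u}Q+\sqrt{\frac{2^u}Q}\Big)\le\frac5L.$$

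**(2) Expensive iterations remove many arms.** Fix a feasible $(\ell_r)$ in (1) with value at most $2\Gamma$. Let $R$ be the smallest nonnegative integer with $2^R\ge\sigma^{-2}L^{-7}$. For $0\le u<R$, put

$$q_u=\sum_re^{-\ell_r}2^{-|u-r|}+2^{(u-R)/2}.$$

Then $q_u\le2$ and $\sum_{u<R}q_u\le6$.

Call an executed iteration $u<R$ *heavy* if $w_u>q_u\beta$. In a heavy iteration,

$$M_u\le LQ/w_u+1\le2L^5/q_u.\tag{9}$$

Call an arm $i\in\mathcal G_r\setminus\{b\}$ *ripe* at $u$ if $x:=2^uD_i(1/\ell_r)\ge L$. We claim that, given the past, a ripe arm survives a heavy iteration with probability at most $1/4$.

First we replace the leader's observations by observations from $\nu_1$. Here $R\ge1$, so $2^R<2\sigma^{-2}L^{-7}$. By (9) and the second term of $q_u$, the number of these observations satisfies

$$M_u2^u\le2L^52^R\le4\sigma^{-2}L^{-2}.$$

Since $\rho_b\le2\sigma$, (F3) shows that the replacement changes the survival probability by at most $\sqrt{32}/L\le1/8$.

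Next, (F1) gives $2^{u-r}/\ell_r\le x\le2^{u-r+1}$. In particular, $u\ge r$. By (9) and the first term of $q_u$,

$$M_u\le2L^5e^{\ell_r}2^{u-r}\le2L^5x\,\ell_re^{\ell_r}.$$

Apply Lemma 1 with $s=1/\ell_r$. Since $2/\ell_r\le1$ and $\ell_r^{2/\ell_r}\le e$, the survival probability after the replacement is at most

$$M_u^{2/\ell_r}e^{-x}\le2e^3L^5xe^{-x}\le2e^3L^6e^{-L}\le1/8.$$

The last two inequalities use $x\ge L\ge200$. This proves the claim.

**(3) Screening reaches iteration $R$.** Put $w_0=|S|$ even if the level is skipped. Put $w_{u+1}=0$ whenever iteration $u$ is not executed. Let $V_u$ count the arms of the initial set $S$ that are not ripe at $u$. This count includes $b$, and it includes arm $1$ if present.

If iteration $u<R$ is not heavy, then $w_{u+1}\le2q_u\beta$. If it is heavy, the claim applies. In both cases,

$$\mathbb E[w_{u+1}\mid\text{past}]\le2q_u\beta+\tfrac12w_u+2^{u+1}V_u.\tag{10}$$

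By (8), $\mathbb E[w_0]\le1+2L\beta\le3L\beta$ and $\sum_{u<R}2^u\le\beta$. So arms $b$ and $1$ together contribute at most $2\beta$ to $\sum_{u<R}2^uV_u$. Any other arm $i\in\mathcal G_r$ is sampled with probability at most $L2^{-j}$, and it then contributes at most $2L/D_i(1/\ell_r)$. Hence

$$\mathbb E\sum_{u<R}2^uV_u\le2\beta+2L\cdot L2^{-j}\cdot2\Gamma\le(2+4L^2)\beta.$$

Let $Z=\sum_{u=0}^Rw_u$, which is bounded. Summing (10) gives

$$\mathbb E[Z]\le3L\beta+12\beta+\tfrac12\mathbb E[Z]+(4+8L^2)\beta.$$

Thus $\mathbb E[Z]\le17L^2\beta$, and $\mathbb P[Z>Q]\le17/L^2\le1/L$.

If $Z\le Q$, the level is not skipped and iterations $0,\dots,R$ are all executed. In that case,

$$|S'|\le w_R/2^R\le Q/2^R\le L^{11}\beta\sigma^2.$$

Together with step (1), this proves the lemma. $\square$

### D.4 Proof of Lemma 10: Selection of the new leader

Write $\sigma=\sigma_{j+1}$ and $\epsilon_k=(0.9)^k\sigma/40$, so that $\sum_k\epsilon_k=\sigma/4$. Let $S_k$ be the set remaining before halving stage $k$, let $a_k$ be its top arm, and let $n_k$ be the batch size. The bound on $|S'|$ gives

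$$n_k\epsilon_k^2\ge(1.215)^kL^2/1600\ge(1+k/5)L/8.$$

Say that stage $k$ fails if at least $|S_k|/4$ arms at distance at least $\epsilon_k$ from $a_k$ beat $a_k$. By Lemma 1 and Markov's inequality, some stage fails with probability at most

$$4\sum_{k\ge0}e^{-(1+k/5)L/8}\le1/L.$$

Suppose that no stage fails. If $a_k$ is removed, then every kept arm beats it. More than $|S_k|/4>L^3/4$ kept arms must then lie within $\epsilon_k$ of $a_k$. So, whether or not $a_k$ is removed, (F2) gives $\rho_{a_{k+1}}\le\rho_{a_k}+\epsilon_k$. Let $a$ be the top arm entering step 4.

**(1) When $\sigma\le2\sigma_j$.** Then $\rho_a\le\sigma_j+\sigma/4\le3\sigma_j/2$.

**(2) When $\sigma>2\sigma_j$.** Every arm $i$ within $\epsilon_k$ of $a_0$ has $\rho_i<\sigma$. There are at most $2L^2+1\le L^3/4$ such arms in $S'$. Thus $a_0$ is never removed, and $\rho_a\le\sigma_j$.

In step 4, Lemma 1 and (8) show that some arm at distance at least $\sigma_j/2$ from $a$ beats $a$ with probability at most $L^3e^{-L^2/72}\le1/L$. Otherwise the winner has $\rho_b\le\rho_a+\sigma_j/2\le2\sigma_j$. $\square$

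## E Proofs of Theorems 5 and 2: Settling time

### E.1 Sufficiency of the integral condition

Monotonicity of $\phi$ and (2) give $\sum_jk_j2^{-j}<\infty$. Regularity gives $k_{j+1}\le2k_j$, so $k_j2^{-j}$ is nonincreasing. By Theorem 4, epoch $h$ makes at most $C_12^h$ plays, where $C_1=(C_0+2)\sum_jk_j2^{-j}$. It therefore ends by round $C_12^{h+1}$.

Let $h_0=\lceil\log_2\Gamma\rceil$ and consider epoch $h_0+j$, where $j\ge0$. At index $j$ of this epoch, Find receives the guess $2^{h_0}\ge\Gamma$. By Hoeffding's inequality, the candidate is arm $1$ except with probability $e^{-0.32k_j}$.

The comparisons at indices $j,j-1,\dots,0$ all use batches of size at least $k_j2^{h_0}$. Since $\rho_2^2\ge1/(2\Gamma)$, arm $1$ loses any one of them to another arm with conditional probability at most $e^{-k_j/2}$. The epoch therefore ends with a wrong recommendation with probability at most

$$(j+2)e^{-k_j/4}\le e^{-j-2}e^{-\phi(2^{j+1})}.$$

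Given $x\ge1$, sum this over $j\ge j_0=\lfloor\log_2x\rfloor$. With probability at least $1-e^{-\phi(x)}$, all these epochs end correctly. In that case,

$$T_S\le C_12^{h_0+j_0+1}\le4C_1x\Gamma.$$

This is (3) with $C_\phi=4C_1$.

### E.2 Necessity of the integral condition

We use a Gaussian version of the instances of Carpentier and Locatelli (2016). In this section, label the arms $0,\dots,K-1$ and let $\boldsymbol\mu$ give arm $k$ the mean $-k/K$. For $1\le i<K$, let $\boldsymbol\lambda^i$ be the same instance with the mean of arm $i$ changed to $i/K$.

All gaps in these instances are at most $2$. An arm with gap $\Delta$ therefore has $\Delta^2/11\le\rho^2\le\Delta^2/8$. In (1), choose $\ell_r=2+r_{\max}-r$, where $r_{\max}$ is the largest index of a nonempty group. By (F1), $\Gamma$ is at most a universal constant times

$$\sum\Delta^{-2}\big(1+\log(\Delta/\Delta_{\min})\big),$$

where the sum is over the suboptimal arms.

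The gaps of $\boldsymbol\lambda^i$ are distinct multiples of $1/K$, and the smallest is $i/K$. The same holds for $\boldsymbol\mu$ with $i=1$. Hence, for a universal $C'$,

$$\Gamma(\boldsymbol\mu)\le C'K^2,\qquad\Gamma(\boldsymbol\lambda^i)\le C'K^2/i.$$

Suppose that (2) fails and (3) holds. Then $\phi$ is unbounded, so we can choose $x_0\ge1$ with $\phi(x_0)\ge\log2$. At $t=\lceil C_\phi C'x_0K^2\rceil$, (3) gives

$$\mathbb P_{\boldsymbol\mu}[m(t)=0]\ge1/2,\qquad\mathbb P_{\boldsymbol\lambda^i}[m(t)=0]\le e^{-\phi(i)}.$$

Let $N_i(t)$ count the plays of arm $i$ in the first $t$ rounds. The KL divergence between the two laws of the history is $2i^2K^{-2}\,\mathbb E_{\boldsymbol\mu}[N_i(t)]$. By data processing, it is at least the binary divergence of the two probabilities above (Kaufmann et al., 2016, Lemma 1). That divergence is at least $\phi(i)/2-\log2$. Summing over $i$ yields

$$\frac t{K^2}\ge\sum_{i=1}^{K-1}\frac{\phi(i)-2\log2}{4i^2}.$$

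As $K\to\infty$, the left side is bounded and the right side diverges. This contradiction completes the proof of Theorem 5. $\square$

### E.3 Proof of Theorem 2

Integrating (3) with $\phi(x)=x/(2+\log x)^2$ gives all the upper bounds.

For the lower bound, take any policy with $\bar{\mathbb E}[T_S]<\infty$ and stop it at $t=\lfloor4\bar{\mathbb E}[T_S]\rfloor$. Its error probability is at most $\bar{\mathbb P}[T_S\ge t+1]\le1/4$. Theorem 3 then gives $\bar{\mathbb E}[T_S]\ge\Gamma/640000$. $\square$

## F Proofs of the comparison results

### F.1 Proof of Lemma 6

For part 1, the lower bound is in (F1). For the upper bound, choose $\ell_r=2+\log(1/\eta_r)$ and use $1/D_i(1/\ell_r)\le\ell_r\rho_i^{-2}/2$.

For part 2, let $v$ be the variance and put $y=\Delta_i^2/(8v)$. Then $D_i(s)=1-e^{-4s(1-s)y}$. If $i\in\mathcal G_r$ with $r\ge1$, then $y\le\log2$. This gives $\rho_i^2\ge y/(2\log2)$, and hence $D_i(s)\le6s\rho_i^2$.

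For any feasible $(\ell_r)$, the inequality $\eta\ell\ge\eta\log(1/\eta)-e^{-\ell}$ gives

$$\sum_{r\ge1}\eta_r\ell_r\ge\mathrm{Ent}-1/e-1.$$

Thus $6\Gamma\ge H(\mathrm{Ent}-2)$. Adding $6\Gamma\ge3H$ proves part 2.

For part 3, choose $\ell_r=2+\log K$ for every $r$, and put $s=1/\ell_r$. As $\mu_1\to1$,

$$D_i(s)\to1-\mu_i^{1-s}\ge1-\sqrt{\mu_i}=\lim\rho_i^2.\qquad\square$$

### F.2 Proof of Corollary 7

Let $\mathcal A_\delta$ be the given policy, with stopping time $\tau_\delta$, and put $n=\lceil\log(e/\delta)\rceil$. We run CS, $\mathcal A_{1/n}$ and $\mathcal A_\delta$ on separate observations, so the three runs are independent. Interim recommendations are always those of CS.

First alternate plays of CS and $\mathcal A_{1/n}$ until the latter outputs an arm $a$. After each later play of CS, give $\mathcal A_\delta$ $n$ plays if CS recommends $a$, and one play otherwise. Stop and answer as $\mathcal A_\delta$ does. This policy is $\delta$-PAC.

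Let $T_S$ be the settling time of CS counted in its own plays. The number of wrong recommendations is at most $2T_S+nT_S\mathbb 1[a\ne1]$. Its expectation is at most $3\mathbb E[T_S]=O(\Gamma)$.

The number of plays outside $\mathcal A_\delta$ is at most

$$2\tau_{1/n}+T_S+1+\tau_\delta/n+\tau_\delta\mathbb 1[a\ne1].$$

Its expectation is $o(\log(1/\delta))$, so asymptotic optimality is preserved. $\square$

### F.3 Proof of Proposition 8

BC-TE first plays every arm twice. In each later round, it draws a mean for every arm from the Jeffreys posterior. It then plays the empirical leader $m$, the arm with the largest draw, or a challenger. A challenger is an arm $i\ne m$ minimizing

$$Z_i=\min_y\{N_md(\hat\mu_m,y)+N_id(\hat\mu_i,y)\},$$

where $N_i$ and $\hat\mu_i$ are the current count and empirical mean. The minimizing $y$ is the weighted mean of $\hat\mu_m$ and $\hat\mu_i$. For exponential rewards, $d(x,y)=x/y-1-\log(x/y)$.

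Let $\hat\mu_{i,n}$ be the mean of the first $n$ rewards of arm $i$. By the strong law and the law of the iterated logarithm, there is a $\kappa>0$ for which the following event has probability at least $1/2$:

$$\hat\mu_{i,n}\ge\kappa\quad\text{and}\quad n\,d(\hat\mu_{i,n},1)\le\kappa^{-1}+\tfrac14\log n\qquad\text{for }i\in\{2,3\}\text{ and all }n\ge2.$$

Fix a large $t$. Independently of this event, the sum $X$ of the first two rewards of arm $1$ is at most $\kappa/\sqrt{2t}$ with probability at least $c/t$, where $c>0$ does not depend on $t$.

Condition on reward sequences satisfying both events. Consider any round up to $t$ at which arm $1$ has been played only twice. Arm $1$ is not the leader. Its weighted mean with the leader is at least $\kappa/2$, so

$$Z_1\ge2\log(\kappa/X)-2\ge\log(2t)-2.$$

Taking $y=1$ shows that the other nonleader has $Z_i\le2\kappa^{-1}+\frac12\log t$. For large $t$, arm $1$ is therefore not a challenger. It can be played only if its posterior draw is the largest.

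The posterior of its rate is $\mathrm{Gamma}(2,X)$, which gives $[0,z]$ mass at most $X^2z^2/2$. The posterior rate of arm $2$ has second moment $(N_2+1)/(N_2\hat\mu_2^2)\le2/\kappa^2$. So the draw of arm $1$ exceeds that of arm $2$ with conditional probability at most $X^2/\kappa^2\le1/(2t)$.

By a union bound, arm $1$ is not played again by round $t$ with conditional probability at least $1/2$. Hence $\mathbb P[m(t)\ne1]\ge c/(4t)$ for all large $t$, and

$$\mathbb E[T_S]\ge\sum_t\mathbb P[m(t)\ne1]=\infty.\qquad\square$$
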